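# Escape Velocity and Boundedness of Iterative Algorithms for a Hierarchical Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an explicit algorithm for the hierarchical fixed point problem in a Hilbert space. The lower-level mapping has a fixed point, but we assume neither solvability, nor boundedness of the iterates, nor an error bound. For a sublinear viscosity term and standard parameters with monotone ratio, the normalized iterates converge strongly to a vector whose norm is the distance of the problem to solvability. For slowly varying parameters and a well-positioned set $F$, we determine exactly when the iterates are bounded for every lower-level mapping with fixed point set $F$. We then show that, already in $\mathbb R^3$, no deterministic or randomized black-box method produces, on every solvable problem, an almost surely bounded sequence with a solution as a cluster point. A restarted algorithm, however, has only solutions as weak cluster points, and has a strongly convergent subsequence exactly when a solution exists.

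## 1. Introduction

Throughout, $H$ is a real Hilbert space, $S$ and $T$ are nonexpansive self-mappings of a closed convex set $C\subset H$, and $F=\mathrm{Fix}(T)$ is nonempty. The hierarchical problem asks for a point $\tilde x\in F$ with

$$\langle S\tilde x-\tilde x,\,x-\tilde x\rangle\le 0,\quad \forall x\in F. \tag{1.1}$$

It includes the minimization of one smooth convex function over the minimizers of another.

We first review the work that leads to our questions.

Moudafi and Maingé [1] approached (1.1) by an implicit viscosity scheme, and further implicit and explicit schemes followed in [2–5]. In 2012, Yao, Cho and Yang [6] replaced $S$ by the $W$-mappings $W_n$ of an infinite family of nonexpansive mappings [7] and studied

$$x_{n+1}=\alpha_nW_nx_n+(1-\alpha_n)T\big(\beta_nQx_n+(1-\beta_n)x_n\big), \tag{1.2}$$

where $Q$ is a contraction. Their theorems assume that a solution exists and that $\{x_n\}$ is bounded. For strong convergence they also assume $\|x-Tx\|\ge k\,\mathrm{dist}(x,F)$.

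Boundedness is a hypothesis on the output, not on the data. For schemes of this kind it is familiar in two situations: when the two levels share a fixed point, and in finite-dimensional minimization with a bounded solution set [8, 9]. Recent convergence theory, such as [10, 11], is also directed at solvable problems. On the negative side, Zhang et al. [12] showed that zero-respecting first-order methods can miss the optimal upper-level value for any prescribed number of steps.

For a single nonexpansive mapping, no such hypotheses are needed. Its orbits are bounded exactly when it has a fixed point [13], and Pazy [14] proved that

$$S^nx/n\longrightarrow -v, \tag{1.3}$$

where $v$ is the element of least norm in the closure of the range of $I-S$. This was extended to other normed spaces [15] and to Mann and Halpern iterations [16]. Bauschke and Moursi [17] computed $v$ for finite compositions of averaged mappings and for convex combinations. These results concern one fixed mapping. In (1.2) the mappings vary and tend to $T$, so any escape takes place on a slower scale.

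In this paper we develop the corresponding theory for (1.2). Under the standing assumptions of Section 2, the limit $W=\lim W_n$ exists. We write $\Omega$ for the possibly empty set of points $\tilde x\in F$ with

$$\langle W\tilde x-\tilde x,\,x-\tilde x\rangle\le 0,\quad \forall x\in F. \tag{1.4}$$

Problem (1.1) is a special case. In (a) and (b) below, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n/\alpha_n\to0$.

**(a) Escape velocity (Theorem 3.2).** Let $\beta_n/\alpha_n$ be nonincreasing, and put $s_1=0$ and $s_{n+1}=(1-\beta_n)s_n+\alpha_n$. If $Q$ grows sublinearly, then $x_n/s_n\to-v$ strongly. Here $v$ has least norm in the closure of the set of vectors $c$ for which (1.4), with $W+c$ in place of $W$, is solvable. The limit depends on $T$ only through $F$.

**(b) An exact boundedness criterion (Theorem 3.6).** Let the parameters vary slowly and let $F$ be well positioned; for example, $F$ may be bounded, or line-free in $\mathbb R^d$. The iterates are bounded for every nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)=F$ if and only if $W$ has a fixed point in $F$ or satisfies an explicit coercivity condition. In $\mathbb R^d$, this says that the two familiar situations are the only ones.

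**(c) No other method removes the hypothesis (Theorem 3.9).** Suppose that a black-box method in $\mathbb R^3$ has a solution as a cluster point whenever the problem is solvable and its output is bounded. Then its output is unbounded on some solvable problem. In $\ell_2$ this happens on a problem where $F$ is a single point.

**(d) What can be guaranteed (Theorem 3.11).** A restarted form of (1.2) tends to infinity in norm if $\Omega=\emptyset$. Otherwise a subsequence converges strongly to the solution selected by $Q$. All its weak cluster points are solutions.

Several ideas are borrowed. Lemma 2.4 uses the method of Brézis and Haraux [18], and the flat sequences in (b) adapt the recession analysis of [19]. Weighted sums of projections are used in a related way in [20]. The proof of (c) is an adversary argument in the tradition of [21]. Trading a double limit for a cluster point, as in (d), is familiar in computable analysis [22].

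## 2. Preliminaries

Composing each given mapping with the projection $P_C$ changes neither the iterates nor $F$ and $\Omega$. We therefore take $C=H$. After a translation, we may also assume that $0\in F$.

Our standing assumptions are as follows. The mappings $T,T_1,T_2,\dots$ are nonexpansive, $Q$ is a contraction with coefficient $\gamma\in[0,1)$, and

$$\sup_i\|T_i0\|<\infty,\qquad 0<\xi_i\le b<1 .$$

The first condition holds if the $T_i$ have a common fixed point, but we do not require one. Put $\pi_i=\xi_1\cdots\xi_i$ and $\mu=(1-\gamma)/2$. The $W$-mappings are defined by

$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iT_iU_{n,i+1}+(1-\xi_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}. \tag{2.1}$$

They are nonexpansive, and $\|W_{n+1}x-W_nx\|\le\pi_{n+1}\|T_{n+1}x-x\|$. Hence the limit $W$ exists, is nonexpansive, and satisfies

$$\|W_nx-Wx\|\le M_0\,b^n(1+\|x\|) \tag{2.2}$$

for some constant $M_0$.

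If $T_1=S$ and $T_i=I$ for $i\ge2$, then $W_n=W=\xi_1S+(1-\xi_1)I$, and (1.4) is (1.1). In [6], the inequality in (1.4) is imposed for every $W_n$. Each solution of that system lies in $\Omega$; we do not claim the converse.

We write

$$A=I-T,\qquad B=I-W .$$

The normal cone of $F$ is $N_F$, and its recession cone is $\mathrm{rec}\,F=\{z:F+z\subset F\}$. The polar of a cone $K$ is $K^\circ$.

**Lemma 2.1** (see [23]). *Let $R:H\to H$ be nonexpansive, let $L=I-R$, and let $G$ be nonempty, closed and convex.*

1. *$\langle Lx-La,x-a\rangle\ge\frac12\|Lx-La\|^2$ for all $x,a$.*
2. *If $x_j\rightharpoonup x$ and $Lx_j\to0$, then $Lx=0$.*
3. *The ranges of $L$ and of $L+N_G$ have convex closures.*
4. *Let $M:H\to H$ be monotone and Lipschitz. A point $p\in G$ solves $0\in Mp+N_G(p)$ if and only if $\langle Mu,p-u\rangle\le0$ for all $u\in G$. The solutions form a closed convex set, which is a single point if $M$ is strongly monotone.*

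Completing the square in (1) gives

$$\langle La,x\rangle\le\langle Lx,x\rangle+\tfrac12\|a\|^2,\quad\forall x,a\in H. \tag{2.3}$$

**Lemma 2.2** (see [24]). *Let $a_n,\delta_n\ge0$ and $\theta_n\in[0,1]$, with $\sum\theta_n=\infty$. If $a_{n+1}\le(1-\theta_n)a_n+\theta_n\delta_n$ for large $n$, then $\limsup a_n\le\limsup\delta_n$.*

The next estimate takes the place of boundedness, because its constant does not depend on $x$. Define

$$E=\Big\{\sum_{i=1}^\infty\pi_i(a_i-T_ia_i):\ \{a_i\}\subset H\text{ bounded}\Big\}.$$

**Lemma 2.3.** *There are vectors $r_n\to0$ such that $x-W_nx+r_n\in E$ for all $x$ and $n$. Moreover, for each $w\in E$ there are vectors $w_n\to w$ and a constant $M$ such that*

$$\|W_nx\|^2\le\|x\|^2-2\langle w_n,x\rangle-\tfrac{1-b}{2}\|x-W_nx\|^2+M,\quad\forall x\in H,\ n\ge1. \tag{2.4}$$

*Proof.* Put $u_i=U_{n,i}x$, $t_i=T_iu_{i+1}-x$ and $t_{n+1}=0$. Then

$$u_i-x=\xi_it_i=\xi_i(u_{i+1}-x)-\xi_i(I-T_i)u_{i+1}.$$

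Hence $x-W_nx=\sum_{i\le n}\pi_i(I-T_i)u_{i+1}$, and the first claim holds with $r_n=-\sum_{i>n}\pi_iT_i0$.

Let $w=\sum\pi_i(a_i-T_ia_i)$, let $w_n$ be the partial sums, and put $a_0=0$. By (2.1),

$$\|u_i\|^2-\|x\|^2=\xi_i\big(\|T_iu_{i+1}\|^2-\|x\|^2-(1-\xi_i)\|t_i\|^2\big).$$

Expanding $\|T_iu_{i+1}-T_ia_i\|^2\le\|u_{i+1}-a_i\|^2$ gives

$$\|T_iu_{i+1}\|^2\le\|u_{i+1}\|^2-2\langle a_i-T_ia_i,x\rangle+2\langle t_i,T_ia_i\rangle-2\xi_{i+1}\langle t_{i+1},a_i\rangle+\|a_i\|^2 .$$

Using these two relations for $i=1,\dots,n$ in turn, we obtain

$$\|W_nx\|^2-\|x\|^2\le-2\langle w_n,x\rangle+\sum_{i\le n}\pi_i\big(2\langle t_i,T_ia_i-a_{i-1}\rangle-(1-b)\|t_i\|^2+\|a_i\|^2\big).$$

The sequences $\{a_i\}$ and $\{T_ia_i\}$ are bounded. So each bracket is at most $M'-\frac{1-b}2\|t_i\|^2$, with $M'$ independent of $i$, $n$ and $x$. Since $\sum\pi_i<\infty$ and $\pi_1\|t_1\|^2\ge\|x-W_nx\|^2$, (2.4) follows. □

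Problem (1.4) with $W+c$ in place of $W$ is solvable exactly when $c$ lies in the range of $B+N_F$. We define

$$D=\overline{\mathrm{ran}}\,(B+N_F),\qquad v=P_D0. \tag{2.5}$$

Thus $\|v\|$ is the distance of the problem to solvability under translations of $W$. In particular, $v=0$ if $\Omega\neq\emptyset$.

**Lemma 2.4.** *Let $K=\{\lambda Aa:\lambda\ge0,\ a\in H\}$. Then $K^\circ=\mathrm{rec}\,F$ and*

$$D=\overline{E+K}=\overline{E+(\mathrm{rec}\,F)^\circ}. \tag{2.6}$$

*Proof.* If $z\in\mathrm{rec}\,F$, then $A(tz)=0$ for $t\ge0$. By (2.3), $t\langle Aa,z\rangle\le\frac12\|a\|^2$ for all such $t$, so $z\in K^\circ$. Conversely, if $z\in K^\circ$ and $p\in F$, then

$$\tfrac12\|A(p+z)\|^2\le\langle A(p+z),z\rangle\le0,$$

so $p+z\in F$. The cone $\overline K$ is convex by Lemma 2.1(3), and hence $\overline K=(\mathrm{rec}\,F)^\circ$.

Lemma 2.3 gives $Bx\in\overline E$, and $N_F(x)\subset(\mathrm{rec}\,F)^\circ$. Thus $D\subset\overline{E+K}$.

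Now let $c=w+\lambda Aa\in E+K$. For $t>0$, Lemma 2.1(4) gives $x_t\in F$ with $c-tx_t\in Bx_t+N_F(x_t)$. Since $0\in F$,

$$t\|x_t\|^2\le\langle w-Bx_t,x_t\rangle+\lambda\langle Aa,x_t\rangle .$$

Let $n\to\infty$ in (2.4) and use $\|Wx\|^2\ge\|x\|^2-2\langle Bx,x\rangle$. This shows that the first term is at most $M/2$. The second is at most $\lambda\|a\|^2/2$ by (2.3). Hence $tx_t\to0$ as $t\to0$, and $c\in D$. □

For $0<\beta\le\alpha\le\frac12$, the mapping

$$\Phi_{\alpha,\beta}x=\alpha Wx+(1-\alpha)T(\beta Qx+(1-\beta)x)$$

has Lipschitz constant at most $1-\mu\beta$. Let $p_{\alpha,\beta}$ be its fixed point. Put $B_\varepsilon=B+\varepsilon(I-Q)$, and for $\varepsilon>0$ let $\bar x_\varepsilon$ be the zero of $B_\varepsilon+N_F$. If $\Omega\ne\emptyset$, let $x^*$ be the unique solution of

$$x^*\in\Omega,\qquad\langle(I-Q)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{2.7}$$

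The next lemma is of a standard type (compare [1, 4, 5]).

**Lemma 2.5.**

1. *If $\alpha_j\to0$, $\beta_j/\alpha_j\to0$ and $p_{\alpha_j,\beta_j}\rightharpoonup\bar p$, then $\bar p\in\Omega$.*
2. *For fixed $\varepsilon\in(0,1]$, $p_{\alpha,\varepsilon\alpha}\to\bar x_\varepsilon$ as $\alpha\to0$.*
3. *If $\Omega\ne\emptyset$, then $\bar x_\varepsilon\to x^*$ as $\varepsilon\to0$.*

*Proof.* Write $p=p_{\alpha,\beta}$, $y=p-\beta(p-Qp)$ and $\delta=(1-\alpha)\beta/\alpha$. The fixed point equation reads $B_\delta p=-\frac{1-\alpha}{\alpha}Ay$. So there is a constant $M$ such that, for all $u\in F$,

$$\langle B_\delta p,p-u\rangle+\tfrac{1-\alpha}{\alpha}\langle Ay,y-u\rangle=\beta\langle B_\delta p,p-Qp\rangle\le M\beta(1+\|p\|)^2. \tag{2.8}$$

Here $\langle Ay,y-u\rangle\ge0$. If $p$ stays bounded as $\alpha\to0$, then $Ay\to0$ and $y-p\to0$, so the weak cluster points of $p$ lie in $F$.

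In (1), monotonicity and (2.8) give $\langle Bu,\bar p-u\rangle\le0$ for all $u\in F$. Thus $\bar p\in\Omega$.

In (2), taking $u=\bar x_\varepsilon$ gives

$$(1-\gamma)\delta\|p-\bar x_\varepsilon\|^2\le-\langle B_\delta\bar x_\varepsilon,p-\bar x_\varepsilon\rangle+M\beta(1+\|p\|)^2 .$$

Since $\delta\to\varepsilon$ and $\beta\to0$, the points $p$ stay bounded. Their weak cluster points lie in $F$, so the right side has nonpositive upper limit.

In (3), $\langle B\bar x_\varepsilon,\bar x_\varepsilon-x^*\rangle\ge0$, and so $\langle(I-Q)\bar x_\varepsilon,\bar x_\varepsilon-x^*\rangle\le0$. Therefore

$$(1-\gamma)\|\bar x_\varepsilon-x^*\|^2\le-\langle(I-Q)x^*,\bar x_\varepsilon-x^*\rangle .$$

Thus $\bar x_\varepsilon$ is bounded. Its weak cluster points lie in $\Omega$ by Lemma 2.1(4), and (2.7) finishes the proof. □

## 3. Main Results

We begin with the algorithm of [6], in which we also allow $\beta_n=0$.

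*Algorithm 3.1.* Given $x_1\in H$, $\alpha_n\in(0,1)$ and $\beta_n\in[0,1)$, compute

$$y_n=\beta_nQx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nW_nx_n+(1-\alpha_n)Ty_n,\quad\forall n\ge1. \tag{3.1}$$

Put $\varepsilon_n=\beta_n/\alpha_n$, $s_1=0$ and $s_{n+1}=(1-\beta_n)s_n+\alpha_n$. We use the following conditions:

- (C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\varepsilon_n\to0$;
- (C2) $\{\varepsilon_n\}$ is nonincreasing;
- (C3) $\beta_n>0$ and $|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|=o(\beta_n^2)$.

For $\alpha_n=(n+1)^{-\sigma}$ and $\beta_n=(n+1)^{-\tau}$ with $0<\sigma<\tau<1$, conditions (C1) and (C2) hold and $s_n\sim\alpha_n/\beta_n$. Condition (C3) holds if also $2\tau<1+\sigma$. This covers all the powers allowed in [6, Theorem 3.3].

**Theorem 3.2.** *Assume* (C1) *and* (C2)*, and let $D$ and $v$ be given by* (2.5)*.*

(i) *For every contraction $Q$, we have $x_n/s_n\to0$ if and only if $v=0$. Moreover,*
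$$\limsup_{n\to\infty}\|x_n/s_n+v\|\le\frac{\gamma}{1-\gamma}\|v\|.$$

(ii) *If $\|Qx\|=o(\|x\|)$ as $\|x\|\to\infty$, or if $\beta_n\equiv0$, then $x_n/s_n\to-v$ strongly.*

(iii) *More generally, suppose that the strong limit $\widehat Qz=\lim\varepsilon_nQ(s_nz)$ exists for every $z$. Then $x_n/s_n$ converges strongly to the unique solution of $z=(I-P_D)\widehat Qz$.*

*Proof. Step 1: the scale.* Put $\kappa_n=\varepsilon_ns_n$. We have $1-\varepsilon_ns_{n+1}=(1-\beta_n)(1-\kappa_n)$, so (C2) gives $0\le\kappa_n\le1$ by induction. Hence

$$s_{n+1}-s_n=\alpha_n(1-\kappa_n)\in[0,\alpha_n]. \tag{3.2}$$

If $\{s_n\}$ were bounded, then $\kappa_n\to0$, and (3.2) would contradict $\sum\alpha_n=\infty$. Thus $s_n\uparrow\infty$. The numbers $\theta_n=\alpha_n/s_n$, $n\ge2$, tend to zero, and $\sum\theta_n\ge\sum(s_{n+1}-s_n)/s_n=\infty$.

Since $T0=0$ and $\{W_n0\}$ is bounded, there are $M$ and $n_0\ge2$ such that

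$$\|x_{n+1}\|\le(1-\mu\beta_n)\|x_n\|+M\alpha_n,\quad\forall n\ge n_0 .$$

Choose $L\ge M/\mu$ with $\|x_{n_0}\|\le Ls_{n_0}$. If $\|x_n\|\le Ls_n$, then

$$\|x_{n+1}\|\le Ls_n+\mu L(\alpha_n-\beta_ns_n)\le Ls_{n+1}.$$

So $\|x_n\|=O(s_n)$. In particular, $h_n=\varepsilon_n(Qx_n-x_n)$ is bounded, and $y_n=x_n+\alpha_nh_n$.

*Step 2: an upper estimate.* We claim that, for every $e\in D$,

$$\|x_{n+1}\|^2\le\|x_n\|^2+2\alpha_n\langle h_n-e,x_n\rangle+o(\alpha_ns_n). \tag{3.3}$$

By Step 1, the set of $e$ for which (3.3) holds is closed. By Lemma 2.4, it therefore suffices to treat $e=w+\lambda Aa$ with $w\in E$ and $\lambda\ge0$.

Comparing $y_n$ with $a$ and with $0$ gives

$$\|Ty_n\|^2\le\|y_n\|^2-2\langle Aa,y_n\rangle+2\|Ta\|\|Ay_n\|+\|a\|^2,\qquad\|Ty_n\|^2\le\|y_n\|^2 .$$

Add these with the weights $\lambda\alpha_n$ and $1-\alpha_n-\lambda\alpha_n$, which are nonnegative for large $n$. Since

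$$\|Ay_n\|\le\alpha_n\|h_n\|+\|x_n-W_nx_n\|+\|W_nx_n-Ty_n\|,$$

there is a constant $M'$ such that

$$\begin{aligned}(1-\alpha_n)\|Ty_n\|^2\le{}&(1-\alpha_n)\|y_n\|^2-2\alpha_n\langle\lambda Aa,y_n\rangle\\&+M'\alpha_n\big(1+\|x_n-W_nx_n\|+\|W_nx_n-Ty_n\|\big).\end{aligned} \tag{3.4}$$

Substitute (2.4) and (3.4) into the identity

$$\|x_{n+1}\|^2=\alpha_n\|W_nx_n\|^2+(1-\alpha_n)\|Ty_n\|^2-\alpha_n(1-\alpha_n)\|W_nx_n-Ty_n\|^2 .$$

The two negative squares absorb the last line of (3.4) at a cost of $O(\alpha_n)$. This leaves

$$\|x_{n+1}\|^2\le\alpha_n\|x_n\|^2+(1-\alpha_n)\|y_n\|^2-2\alpha_n\langle w_n,x_n\rangle-2\alpha_n\langle\lambda Aa,y_n\rangle+O(\alpha_n).$$

As $w_n\to w$ and $y_n=x_n+\alpha_nh_n$, (3.3) follows.

*Step 3: a lower estimate.* Fix $\zeta\in H$, and put $e=P_D\zeta$ and $z=\zeta-e$. Then $\langle d,z\rangle\le\langle e,z\rangle$ for all $d\in D$. By (3.1),

$$x_{n+1}=x_n+\alpha_n(1-\alpha_n)h_n-\alpha_nd_n,\qquad d_n=x_n-W_nx_n+\tfrac{1-\alpha_n}{\alpha_n}Ay_n .$$

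Lemmas 2.3 and 2.4 give $d_n+r_n\in D$. Therefore

$$\langle x_{n+1},z\rangle\ge\langle x_n,z\rangle+\alpha_n\langle h_n-e,z\rangle-o(\alpha_n). \tag{3.5}$$

*Step 4: comparison with a ray.* Put $V_n=\|x_n-s_nz\|^2$. Expanding $V_{n+1}$ and using (3.2), (3.3) and (3.5), we obtain

$$V_{n+1}\le V_n+2\alpha_n\langle h_n-e-(1-\kappa_n)z,\ x_n-s_nz\rangle+o(\alpha_ns_n).$$

The first vector in the inner product equals

$$-\varepsilon_n\big[(I-Q)x_n-(I-Q)(s_nz)\big]+\big[\varepsilon_nQ(s_nz)-\zeta\big].$$

With $\Delta_n=\|\varepsilon_nQ(s_nz)-\zeta\|$, it follows that

$$V_{n+1}\le\big(1-2(1-\gamma)\beta_n\big)V_n+2\alpha_n\Delta_n\sqrt{V_n}+o(\alpha_ns_n).$$

The sequences $\Delta_n$ and $\omega_n=V_n/s_n^2$ are bounded. Also $\beta_n=\kappa_n\theta_n$ and $s_{n+1}/s_n=1+(1-\kappa_n)\theta_n$. Dividing by $s_{n+1}^2$ gives

$$\begin{aligned}\omega_{n+1}&\le\big(1-2(1-\gamma\kappa_n)\theta_n\big)\omega_n+2\theta_n\Delta_n\sqrt{\omega_n}+o(\theta_n)\\&\le\big(1-(1-\gamma)\theta_n\big)\omega_n+\frac{\theta_n\Delta_n^2}{1-\gamma}+o(\theta_n).\end{aligned}$$

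By Lemma 2.2,

$$\limsup_{n\to\infty}\|x_n/s_n-z\|\le\frac1{1-\gamma}\limsup_{n\to\infty}\|\varepsilon_nQ(s_nz)-\zeta\|. \tag{3.6}$$

*Step 5: conclusion.* In (iii), $\widehat Q$ is $\gamma$-Lipschitz because $\kappa_n\le1$. So $(I-P_D)\widehat Q$ has a unique fixed point $z$, and (3.6) with $\zeta=\widehat Qz$ proves (iii). Part (ii) is the case $\widehat Q=0$.

For (i), take $\zeta=0$, so that $e=v$ and $z=-v$. Then (3.6) gives the stated bound, and hence $x_n/s_n\to0$ if $v=0$. Conversely, if $x_n/s_n\to0$, then $h_n\to0$. Summing (3.5) gives

$$\langle x_n,-v\rangle\ge\big(\|v\|^2-o(1)\big)\sum_{j<n}\alpha_j .$$

Since $s_n\le\sum_{j<n}\alpha_j$, this forces $v=0$. □

*Remark 3.3.* A nonzero limit in (ii) is a certificate of unsolvability. Indeed, $\langle d,v\rangle\ge\|v\|^2$ on $D$, so (2.6) gives

$$-v\in\mathrm{rec}\,F,\qquad\langle x-Wx,v\rangle\ge\|v\|^2,\quad\forall x\in H.$$

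Every candidate $\tilde x\in F$ therefore violates (1.4) at $x=\tilde x-v$.

We turn to boundedness, for which we need two more lemmas.

**Lemma 3.4.** *Assume* (C1) *and* (C3)*, and put $p_n=p_{\alpha_n,\beta_n}$ for large $n$. Then $\|x_n-p_n\|=o(1+\|p_n\|)$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$. In particular,*

$$\liminf_{n\to\infty}\|x_n\|\ge\mathrm{dist}(0,\Omega),$$

*where $\mathrm{dist}(0,\emptyset)=\infty$.*

*Proof.* By (C3), $\beta_{n+1}/\beta_n\to1$ and $1/\beta_n=o(n)$. So $\sum\beta_n=\infty$ and $b^n=o(\beta_n)$. Put $\rho_n=1+\|p_n\|$. Then

$$\|p_{n+1}-p_n\|\le\frac{\|\Phi_{\alpha_{n+1},\beta_{n+1}}p_n-\Phi_{\alpha_n,\beta_n}p_n\|}{\mu\beta_{n+1}}=o(\beta_n)\rho_n ,$$

and so $\rho_{n+1}/\rho_n=1+o(\beta_n)$. By (2.2),

$$\|x_{n+1}-p_{n+1}\|\le(1-\mu\beta_n)\|x_n-p_n\|+o(\beta_n)\rho_n .$$

Thus $a_n=\|x_n-p_n\|/\rho_n$ satisfies $a_{n+1}\le(1-\mu\beta_n/2)a_n+o(\beta_n)$ for large $n$, and $a_n\to0$ by Lemma 2.2.

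Along any bounded subsequence of $\{x_n\}$, the points $p_n$ are therefore bounded and $x_n-p_n\to0$. Now apply Lemma 2.5(1). □

**Lemma 3.5.** *Fix all the data in* (3.1) *except $T$. Let $F_1\supset F_2\supset\cdots$ be closed convex sets with intersection $F\ni0$, and let $\rho_{k,n}$ be real numbers. Suppose that, for each $k$ and each nonexpansive $T$ with $\mathrm{Fix}(T)=F_k$, we have $\|x_n\|>\rho_{k,n}$ for infinitely many $n$. Then there are a nonexpansive $T$ with $\mathrm{Fix}(T)=F$ and indices $n_1<n_2<\cdots$ such that $\|x_{n_k}\|>\rho_{k,n_k}$ for all $k$.*

*Proof.* For positive $c_j$ with $\sum c_j\le1$, the mappings

$$T^{(k)}=I-\sum_{j\le k}c_j(I-P_{F_j}),\qquad T=I-\sum_{j=1}^\infty c_j(I-P_{F_j})$$

are nonexpansive. Since $\langle x-P_{F_j}x,x\rangle\ge\|x-P_{F_j}x\|^2$, their fixed point sets are $F_k$ and $F$.

Start with $c_1=\frac12$. Given $c_1,\dots,c_k$, choose $n_k>n_{k-1}$ such that $\|x_{n_k}\|>\rho_{k,n_k}$ in the run with $T^{(k)}$. This involves finitely many steps. So there is $\delta_k\in(0,1]$ such that the inequality persists for every mapping $T'$ with $\|T'x-T^{(k)}x\|\le\delta_k\|x\|$ on $H$. Put $c_{k+1}=2^{-k-1}\min_{j\le k}\delta_j$. Then, for every $k$,

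$$\|Tx-T^{(k)}x\|\le\sum_{j>k}c_j\|x\|\le\delta_k\|x\|. \qquad\square$$

Call a sequence $\{u_j\}\subset H$ *flat* if

$$\|u_j\|\to\infty,\qquad\frac{u_j}{\|u_j\|}\rightharpoonup z\in\mathrm{rec}\,F,\qquad\limsup_{j\to\infty}\frac{\langle u_j-Wu_j,u_j\rangle}{\|u_j\|}\le0. \tag{3.7}$$

The weak limit $z$ may be zero. By Lemma 2.1(1), a flat sequence satisfies $\|Bu_j\|^2=O(\|u_j\|)$, so the notion does not depend on the choice of origin.

Call $F$ *well positioned* (compare [25]) if there are $\ell\in H$ and $M\in\mathbb R$ such that

$$\|x\|\le\langle\ell,x\rangle+M,\quad\forall x\in F. \tag{3.8}$$

Bounded sets have this property. So do closed convex sets in $\mathbb R^d$ that contain no line: choose $\ell$ with $\langle\ell,z\rangle\ge2\|z\|$ on the pointed cone $\mathrm{rec}\,F$.

**Theorem 3.6.** *Assume* (C1) *and* (C3)*, and fix all the data in* (3.1) *except $T$. Let $F$ be nonempty, closed, convex and well positioned. The following are equivalent:*

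(i) *$\{x_n\}$ is bounded for every nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)=F$;*

(ii) *$F\cap\mathrm{Fix}(W)\ne\emptyset$, or there is no flat sequence.*

*The implication* (ii)⇒(i) *holds even if $F$ is not well positioned.*

*Proof.* (ii)⇒(i). By Lemma 3.4, it suffices to bound $\{p_n\}$. If $W$ has a fixed point in $F$, place the origin there. Then $\|\Phi_{\alpha,\beta}0\|\le\beta\|Q0\|$, so $\|p_n\|\le\|Q0\|/\mu$.

Suppose now that there is no flat sequence, but that $\|p_n\|\to\infty$ along a subsequence. We may assume that $p_n/\|p_n\|\rightharpoonup z$. Apply (2.8) with $u=0$, omitting the index $n$. We have $\beta/\delta\to0$ and

$$\langle p-Qp,p\rangle\ge(1-\gamma)\|p\|^2-\|Q0\|\|p\|.$$

So $\delta\langle p-Qp,p\rangle$ eventually exceeds $M\beta(1+\|p\|)^2$, and then

$$\langle Bp,p\rangle+\tfrac{1-\alpha}\alpha\langle Ay,y\rangle\le0 .$$

In particular, $\langle Bp,p\rangle\le0$. Since $\langle Bp,p\rangle\ge-\|B0\|\|p\|$, we also get $\langle Ay,y\rangle=o(\|p\|)$. As $y/\|p\|\rightharpoonup z$, (2.3) gives $\langle Aa,z\rangle\le0$ for all $a$. By Lemma 2.4, $z\in\mathrm{rec}\,F$. The subsequence is therefore flat, a contradiction.

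(i)⇒(ii). Suppose that (ii) fails. If $\Omega=\emptyset$, then $T=P_F$ gives $\|x_n\|\to\infty$ by Lemma 3.4. So let $p\in\Omega$ and put $g=-Bp$. Then

$$g\ne0,\qquad\langle g,x-p\rangle\le0,\quad\forall x\in F. \tag{3.9}$$

Take a flat sequence $\{u_j\}$ and put $z_j=u_j/\|u_j\|$, so that $z_j\rightharpoonup z$. By (2.3), there are positive numbers $\eta_j\to0$ with

$$\langle Ba,z_j\rangle\le\eta_j^2(1+\|a\|^2),\quad\forall a\in H. \tag{3.10}$$

Put $d_j=z_j+\eta_jg$. Then $d_j\rightharpoonup z$ and $\|d_j\|\to1$.

If $z=0$, we first pass to a subsequence. A weakly null sequence bounded away from zero has a basic subsequence [26]. We may thus assume that the spaces $Y_k=\overline{\mathrm{span}}\{d_j:j\ge k\}$ intersect in $\{0\}$, so that $P_{Y_k}\to0$ pointwise.

In both cases, let $F_k$ be the closure of $F+\mathrm{cone}\{d_j:j\ge k\}$, where cone denotes the convex conical hull. These sets decrease and contain $F$.

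*First, we show that $\bigcap F_k=F$.* Let $x$ lie in the intersection. Choose $f_k\in F$ and $c_k\in\mathrm{cone}\{d_j:j\ge k\}$ with $f_k+c_k\to x$. By (3.8),

$$\|c_k\|+\langle\ell,c_k\rangle\le M'\quad\text{for some constant }M'. \tag{3.11}$$

If $z=0$, then $|\langle\ell,c_k\rangle|\le\|P_{Y_k}\ell\|\|c_k\|$, so $\{c_k\}$ is bounded. Hence $c_k\rightharpoonup0$, $f_k\rightharpoonup x$ and $x\in F$.

If $z\ne0$, then $\langle\ell,z\rangle\ge\|z\|>0$ by (3.8). Write $c_k=t_k\bar d_k$ with $t_k\ge0$ and $\bar d_k\in\mathrm{conv}\{d_j:j\ge k\}$. Then $\bar d_k\rightharpoonup z$, so (3.11) bounds $\{t_k\}$. Along a subsequence, $t_k\to t$ and $f_k\rightharpoonup x-tz\in F$. Since $z\in\mathrm{rec}\,F$, again $x\in F$.

*Next, we show that the solutions over $F_k$ leave every bounded set.* Let $\Omega_k$ be the solution set of (1.4) with $F_k$ in place of $F$, and let $a\in\Omega_k$. For $j\ge k$ we have $a+d_j\in F_k$, so $\langle Ba,d_j\rangle\ge0$. By (3.10),

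$$\langle Ba,g\rangle\ge-\eta_j(1+\|a\|^2).$$

Letting $j\to\infty$ gives $\langle Ba,g\rangle\ge0$. Also $\langle Ba,a-p\rangle\le0$, because $p\in F_k$. Lemma 2.1(1) now yields

$$\tfrac12\|g\|^2\le\tfrac12\|Ba+g\|^2\le\langle Ba+g,a-p\rangle\le\langle g,a-p\rangle. \tag{3.12}$$

A bounded sequence of such points $a$, with $k\to\infty$, would have a weak cluster point in $\bigcap F_k=F$. By (3.12), this point would violate (3.9). Hence $\mathrm{dist}(0,\Omega_k)\to\infty$.

Finally, by Lemma 3.4, we may apply Lemma 3.5 with $\rho_{k,n}=\min\{k,\mathrm{dist}(0,\Omega_k)\}-1$. It gives a mapping $T$ with $\mathrm{Fix}(T)=F$ for which $\{x_n\}$ is unbounded. □

**Corollary 3.7.** *Assume* (C1) *and* (C3)*.*

1. *Let $H=\mathbb R^d$, and let $F$ contain no line. Then statement* (i) *of Theorem 3.6 holds if and only if $F\cap\mathrm{Fix}(W)\ne\emptyset$ or $\Omega$ is nonempty and bounded.*
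2. *Let $F$ be bounded, and let $I-W$ be affine with linear part $L$. Then statement* (i) *holds if and only if $F\cap\mathrm{Fix}(W)\ne\emptyset$ or $L$ has closed range and finite-dimensional kernel.*

*Proof.* (1) Suppose that there is no flat sequence. Then $\Omega\ne\emptyset$ by Theorem 3.6 and Lemma 3.4. Since $\langle Bx,x\rangle\le0$ on $\Omega\subset F$, an unbounded $\Omega$ would contain a flat sequence. So $\Omega$ is bounded.

Conversely, a flat sequence gives a unit vector $z\in\mathrm{rec}\,F$ with $\langle Ba,z\rangle\le0$ for all $a$, by (2.3). If $p\in\Omega$, it follows that $\langle Bp,z\rangle=0$. Lemma 2.1(1) then gives $B(p+tz)=Bp$ for $t\ge0$, so $p+tz\in\Omega$. Thus $\Omega$ is empty or unbounded.

(2) Here $\mathrm{rec}\,F=\{0\}$. Since $\|Bu_j\|^2=O(\|u_j\|)$, a flat sequence gives unit vectors $z_j\rightharpoonup0$ with $Lz_j\to0$. Conversely, such vectors give the flat sequence $t_jz_j$, where $t_j\to\infty$ and $t_j\|Lz_j\|\to0$. By Weyl's criterion, no such vectors exist exactly when $L$ has closed range and finite-dimensional kernel. □

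*Remark 3.8.* Under (C1) and (C2), solvable problems satisfy $x_n=o(s_n)$ by Theorem 3.2. This cannot be improved, even in the plane. Let $\eta_n\to0$ be any positive sequence, and take

$$W_nx=Wx=x-(0,1),\qquad F_k=\{(t_1,t_2):t_1\ge0,\ t_1+kt_2\ge0\}.$$

Since $(k,-1)\in\mathrm{rec}\,F_k$, the problem over $F_k$ has $v\neq0$. By Theorem 3.2(i), Lemma 3.5 applies with $\rho_{k,n}=\eta_ns_n$. The resulting $F$ is the nonnegative quadrant, so $0\in\Omega$. Yet $\|x_n\|>\eta_ns_n$ infinitely often.

We next show that unboundedness is not a defect of this particular algorithm. Fix a mapping $S$, which the method may know completely. A *method* has a random seed $\omega$ and arbitrary measurable rules

$$q_n=\varphi_n(\omega,Tq_1,\dots,Tq_{n-1}),\qquad z_n=\psi_n(\omega,Tq_1,\dots,Tq_n),$$

which produce queries $q_n$ and outputs $z_n$. Evaluations are exact, and no continuity is required. Methods that make several evaluations per output are included by repeating outputs.

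Call a method *conditionally correct* if, for every nonexpansive $T$ for which (1.1) is solvable, almost surely $\{z_n\}$ is unbounded or has a solution as a weak cluster point. By Lemma 3.4, Algorithm 3.1 is an example under (C1) and (C3).

**Theorem 3.9.** *Let $H=\mathbb R^3$ or $H=\ell_2$. There is a translation $S$ with the following property. For every conditionally correct method, there is a firmly nonexpansive $T$ such that* (1.1) *is solvable and $\{z_n\}$ is almost surely unbounded. If $H=\ell_2$, then $\mathrm{Fix}(T)$ can be taken to be a single point.*

*Proof.* Write $H=H_0\times\mathbb R$, and call the last coordinate the height. Let $S(y,t)=(y-e,t)$, so that (1.1) asks for a minimizer of $\langle e,y\rangle$ over $\mathrm{Fix}(T)$. According as $H_0=\mathbb R^2$ or $H_0=\ell_2$, take

$$\begin{aligned}e&=(0,1),&G_k&=\{y:y_1\ge0,\ y_2\ge-1,\ y_1+ky_2\ge0\},\\ e&=(2^{-i})_{i\ge1},&G_k&=\{y:y_1=\dots=y_k=0,\ \langle e,y\rangle\ge-1\}.\end{aligned}$$

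In both cases the sets $G_k$ decrease and contain $0$. The minimum of $\langle e,\cdot\rangle$ on $G_k$ is attained, and only at points of norm at least $k$. The intersection $G$ is the nonnegative quadrant in the first case and $\{0\}$ in the second. The minimum on $G$ is attained at $0$.

*Step 1: a family of problems.* For irrational $\theta\in(0,1)$, let $J_j$ be the closed dyadic interval of length $2^{-j}$ that contains $\theta$. Put

$$h(t)=\sup_{j\ge1}2^{-j}\,\mathrm{dist}(t,J_j).$$

This function is convex and Lipschitz, and vanishes only at $\theta$. On $J_m$ we have $h(t)\le2^{-m}|t-\theta|$, so $h(t)=o(|t-\theta|)$ as $t\to\theta$.

For rational numbers $1=c_1\ge\dots\ge c_k>0$, define

$$f_k(y,t)=\max\big\{h(t),\ c_1\mathrm{dist}(y,G_1),\ \dots,\ c_k\mathrm{dist}(y,G_k)\big\}.$$

Let $R_k=\mathrm{prox}_{f_k}$; that is, $R_kq$ minimizes $f_k+\frac12\|\cdot-q\|^2$. Then $R_k$ is firmly nonexpansive and $\mathrm{Fix}(R_k)=G_k\times\{\theta\}$.

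Let $q$ have height $t\ne\theta$, and write $R_kq=(y',t')$. Then $t'\ne\theta$. Otherwise $q-R_kq\in\partial f_k(R_kq)$ would give

$$(t-\theta)(r-\theta)\le f_k(y',r)-f_k(y',\theta)\le h(r),\quad\forall r\in\mathbb R,$$

contrary to $h(r)=o(|r-\theta|)$. Thus $h(t')>0$, and near $t'$ the supremum defining $h$ is a maximum of finitely many terms.

Let $\mathcal F$ consist of all finite maxima of functions $c\,\mathrm{dist}(t,J)$ and $c\,\mathrm{dist}(y,G_i)$, with positive rational coefficients and dyadic intervals $J$. This family is countable and does not depend on $\theta$. We have shown that $f_k$ agrees near $R_kq$ with a member of $\mathcal F$. Since subdifferentials are local,

$$R_kq=\mathrm{prox}_f\,q\quad\text{for some }f\in\mathcal F. \tag{3.13}$$

*Step 2: the choice of $\theta$.* For a finite list $f^1,\dots,f^{n-1}$ in $\mathcal F$, run the method with its $i$th query answered by $\mathrm{prox}_{f^i}$. The height of the $n$th query is then a random variable. There are countably many lists, and each of these variables has at most countably many atoms. Fix an irrational $\theta\in(0,1)$ that is an atom of none of them.

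Almost surely, none of these variables equals $\theta$. By (3.13) and induction on $n$, almost surely no query and no answer in a run on any $R_k$ has height $\theta$.

*Step 3: the choice of the coefficients.* Suppose that $c_1,\dots,c_k$ are chosen. In the run on $R_k$, conditional correctness gives $\sup_n\|z_n\|\ge k$ almost surely. By Step 2, almost surely every answer $(y',t')$ has $h(t')>0$. So we can choose first $N_k$, and then a rational $c_{k+1}\in(0,c_k]$, such that with probability at least $1-2^{-k}$,

$$\max_{n\le N_k}\|z_n\|>k-1\quad\text{and}\quad c_{k+1}\|y'\|\le h(t')\ \text{ for the first }N_k\text{ answers}. \tag{3.14}$$

Let $f_\infty=\sup_kf_k$, which is convex and Lipschitz, and let $T=\mathrm{prox}_{f_\infty}$. Then $\mathrm{Fix}(T)=G\times\{\theta\}$, and (1.1) is solvable.

For $j>k$ we have $c_j\,\mathrm{dist}(y',G_j)\le c_{k+1}\|y'\|$. So, on the event (3.14), $f_\infty=f_k$ at the first $N_k$ answers. Since $f_\infty\ge f_k$ everywhere, those answers also solve the corresponding proximal problems for $f_\infty$. The runs on $T$ and on $R_k$ therefore agree for $N_k$ steps.

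Consequently, the run on $T$ satisfies $\sup_n\|z_n\|>k-1$ with probability at least $1-2^{-k}$, for every $k$. It is thus almost surely unbounded. □

So boundedness of the whole output cannot be secured. The following algorithm shows that a convergent subsequence can be.

*Algorithm 3.10.* For $m=2,3,\dots$, and for $k=2,\dots,m$ in turn:

1. Starting from $x_1$, perform $m^3$ steps of (3.1) with the constant parameters $\alpha=1/m$ and $\beta=1/(km)$. Call the result $x_{m,k}$.
2. Output $x_{m,k}$ if its distance from every earlier output with the same index $k$ exceeds $1/k$.

Each $x_{k,k}$ is output, so the outputs form an infinite sequence $\{z_j\}$.

**Theorem 3.11.** *Under the standing assumptions alone, every weak cluster point of $\{z_j\}$ lies in $\Omega$. If $\Omega=\emptyset$, then $\|z_j\|\to\infty$. If $\Omega\neq\emptyset$, then a subsequence of $\{z_j\}$ converges strongly to the solution $x^*$ of* (2.7)*. In particular,*

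$$\Omega\ne\emptyset\iff\liminf_{j\to\infty}\|z_j\|<\infty. \tag{3.15}$$

*Proof.* Let $p=p_{1/m,\,1/(km)}$ and $\lambda=1-\mu/m^2$. The contraction defining $p$ has Lipschitz constant at most $\lambda$, so $\|p\|=O(m^2)$. By (2.2), the inner iterates satisfy

$$\|x_{n+1}-p\|\le\lambda\|x_n-p\|+O(m^2b^n),$$

uniformly in $k$. For large $m$ we have $\lambda\ge\sqrt b$, and summation gives

$$\max_{2\le k\le m}\|x_{m,k}-p_{1/m,\,1/(km)}\|=O\big(m^2\lambda^{m^3}\big)=O\big(m^2e^{-\mu m}\big). \tag{3.16}$$

Fix $k$. By (3.16) and Lemma 2.5(2), $x_{m,k}\to\bar x_{1/k}$ as $m\to\infty$. The outputs with index $k$ are more than $1/k$ apart, so there are finitely many of them. Every $x_{m,k}$ is within $1/k$ of one of them, and hence so is $\bar x_{1/k}$.

It follows that $k\to\infty$ and $m\to\infty$ along the output sequence. By (3.16) and Lemma 2.5(1), all its weak cluster points lie in $\Omega$. If $\Omega=\emptyset$, it therefore has no bounded subsequence.

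If $\Omega\ne\emptyset$, choose for each $k$ an output with index $k$ that is within $1/k$ of $\bar x_{1/k}$. These outputs converge strongly to $x^*$ by Lemma 2.5(3). □

*Remark 3.12.* By Theorem 3.9, the lower limit in (3.15) cannot be replaced by an upper limit for any conditionally correct method, even in $\mathbb R^3$.

## References

[1] A. Moudafi and P.-E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[2] A. Moudafi, "Krasnoselski–Mann iteration for hierarchical fixed-point problems," *Inverse Problems*, vol. 23, pp. 1635–1640, 2007.

[3] P.-E. Maingé and A. Moudafi, "Strong convergence of an iterative method for hierarchical fixed-point problems," *Pacific Journal of Optimization*, vol. 3, pp. 529–538, 2007.

[4] H. K. Xu, "Viscosity method for hierarchical fixed point approach to variational inequalities," *Taiwanese Journal of Mathematics*, vol. 14, pp. 463–478, 2010.

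[5] G. Marino and H. K. Xu, "Explicit hierarchical fixed point approach to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 149, pp. 61–78, 2011.

[6] Y. Yao, Y. J. Cho, and P.-X. Yang, "An iterative algorithm for a hierarchical problem," *Journal of Applied Mathematics*, vol. 2012, Article ID 320421, 2012.

[7] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[8] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[9] M. Solodov, "An explicit descent method for bilevel convex optimization," *Journal of Convex Analysis*, vol. 14, pp. 227–237, 2007.

[10] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, "Extragradient methods with complexity guarantees for hierarchical variational inequalities," arXiv:2512.20791, 2025.

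[11] R. I. Boţ, E. Chenchene, and D. A. Hulett, "Regularized extragradient method for structured bilevel optimization in continuous and discrete time," arXiv:2608.29181, 2026.

[12] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," arXiv:2409.06530, 2024.

[13] F. E. Browder and W. V. Petryshyn, "The solution by iteration of nonlinear functional equations in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 72, pp. 571–575, 1966.

[14] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel Journal of Mathematics*, vol. 9, pp. 235–240, 1971.

[15] E. Kohlberg and A. Neyman, "Asymptotic behavior of nonexpansive mappings in normed linear spaces," *Israel Journal of Mathematics*, vol. 38, pp. 269–275, 1981.

[16] J. Park and E. K. Ryu, "Accelerated infeasibility detection of constrained optimization and fixed-point iterations," in *Proceedings of the 40th International Conference on Machine Learning*, 2023.

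[17] H. H. Bauschke and W. M. Moursi, "On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings," *Foundations of Computational Mathematics*, vol. 20, pp. 1653–1666, 2020.

[18] H. Brézis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications," *Israel Journal of Mathematics*, vol. 23, pp. 165–186, 1976.

[19] S. Adly, D. Goeleven, and M. Théra, "Recession mappings and noncoercive variational inequalities," *Nonlinear Analysis*, vol. 26, pp. 1573–1603, 1996.

[20] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," arXiv:1506.05127, 2015.

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[22] V. Brattka, G. Gherardi, and A. Marcone, "The Bolzano–Weierstrass theorem is the jump of weak Kőnig's lemma," *Annals of Pure and Applied Logic*, vol. 163, pp. 623–655, 2012.

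[23] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[24] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[25] S. Adly, E. Ernst, and M. Théra, "Well-positioned closed convex sets and well-positioned closed convex functions," *Journal of Global Optimization*, vol. 29, pp. 337–351, 2004.

[26] C. Bessaga and A. Pełczyński, "On bases and unconditional convergence of series in Banach spaces," *Studia Mathematica*, vol. 17, pp. 151–164, 1958.
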